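# Quasi-Deterministic Burstiness with Different Periods: an $O(n^{1/4})$ Approximation Whose Exponent Is Optimal under LWE with Subexponential Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic flows with independent, uniform phases can often be given a burst bound far below the sum of their packet sizes, valid at all times except with a small probability. Tabatabaee, Bouillard and Le Boudec obtained such quasi-deterministic bounds, and treated different periods by a convolution bound. We ask how far a polynomial-time method can improve on them, for rational periods written in binary and a fixed violation probability. With $n$ flows, the convolution bound can exceed the best valid bound by a factor of order $\sqrt{n/\log n}$. We give a deterministic polynomial-time algorithm whose factor is always $O(n^{1/4})$. The exponent $1/4$ is optimal if learning with errors (LWE) is hard in dimension $m$ with modulus $2^{\lceil m^\kappa\rceil}$, for every $\kappa<1$. Under this assumption, for every $\delta>0$, there are random instances where a burst of $n^{3/4+\delta}$ packets is valid, yet no valid polynomial-time method saves even one packet on the deterministic bound $n$, with high probability. These instances have long encodings. For integer periods of $L$ bits, we obtain the factor $O(\sqrt L\log n)$.

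## 1 Introduction

Sensors and controllers in a time-sensitive network emit packets periodically, and different devices use different periods. Network calculus [12] turns a bound on the burstiness of their aggregate into delay and buffer guarantees. The deterministic bound is the sum of the packet sizes, which covers the case where all flows emit together.

Tabatabaee, Bouillard and Le Boudec [22] assume independent, uniform phases, and look for a burst that is never exceeded, except with probability $\varepsilon$. For $n$ identical flows they obtain $O(\sqrt{n\log n})$ packets, which is optimal up to the logarithmic factor. For different periods, they bound each homogeneous group separately and combine the groups by convolution. This amounts to assuming that all groups eventually peak at the same time. Whether they do depends on the integer relations between the frequencies.

In this paper, we study how much of this arithmetic an efficient method can use. We measure a method by its *ratio*: the worst-case quotient of its output by the smallest valid burst. Periods are rational numbers written in binary, $\varepsilon$ is fixed, and the time horizon is unlimited, as in [22].

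We obtain the following results.

1. We give a deterministic polynomial-time algorithm with ratio $O(n^{1/4})$, for arbitrary periods and packet sizes (Theorem 1). The ratio of the convolution bound is $\Omega(\sqrt{n/\log n})$ (Corollary 1). For integer periods of $L$ bits, a simpler variant has ratio $O(\sqrt L\log n)$ (Theorem 2).
2. If LWE is hard with modulus $2^{\lceil m^\kappa\rceil}$ for every $\kappa<1$, then no polynomial-time algorithm has ratio $O(n^{1/4-\delta})$, for any $\delta>0$ (Theorem 3 and Corollary 2). This holds even for unit packets and periods within a factor two of each other.
3. Approximation within $O(\log^{3/2}n)$, stated as a gap problem, is in $\mathrm{NP}\cap\mathrm{coNP}$ (Theorem 4). Hence the lower bound cannot come from a many-one NP-hardness proof, unless $\mathrm{NP}=\mathrm{coNP}$.

Section 2 gives the model, and Section 3 covers earlier work and the results we quote. Section 4 relates burstiness to the arithmetic of the periods. The algorithms are in Section 5 and the lower bound is in Section 6.

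## 2 Assumptions and Problem Statement

We write $\mathbb N_n=\{1,\dots,n\}$, and $\log$ is the natural logarithm.

**Assumptions.** An instance consists of $n\ge2$ flows. Flow $f$ sends a packet of size $\ell_f$ at times $\phi_f+j\tau_f$, for $j=0,1,\dots$ Its frequency is $\nu_f=1/\tau_f$. The variables $U_f=\phi_f/\tau_f$ are independent and uniform on $[0,1)$. We use two input models.

- **(Q)** Periods are positive rationals and sizes are positive integers, all written in binary.
- **(Z)** In addition, the periods are integers at most $2^L$, with $L\ge1$.

For $I\subseteq\mathbb N_n$, let $\sigma(I)=(\sum_{f\in I}\ell_f^2)^{1/2}$, and let $\sigma=\sigma(\mathbb N_n)$.

**Problem Statement.** Let $A[s,t)$ be the amount of data sent in $[s,t)$, and let $r^{\rm tot}=\sum_f\ell_f\nu_f$. Fix a rational $\varepsilon\in(0,1/2]$. The aggregate burstiness and the optimal quasi-deterministic burst are
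$$B=\sup_{0\le s\le t}\{A[s,t)-r^{\rm tot}(t-s)\},\qquad b^*=\min\{b:\mathbb P(B>b)\le\varepsilon\}.$$
A number $b$ is *valid* if $b\ge b^*$. An algorithm has *ratio* $\alpha(n)$ if, on every instance, it returns $b$ with $b^*\le b\le\alpha(n)b^*$. We seek the smallest ratio achievable in polynomial time. Implied constants may depend on $\varepsilon$ and on the parameter $\kappa$ introduced below.

Let $\psi(y)=\lceil y\rceil-y-1/2$. This function has period 1 and equals $1/2-y$ on $(0,1]$. Define
$$X_I(t)=\sum_{f\in I}\ell_f\,\psi(\nu_ft-U_f),\qquad X=X_{\mathbb N_n}.$$
Then $A[s,t)-r^{\rm tot}(t-s)=X(t)-X(s)$. Each $X_I$ is periodic and has time average zero. The burstiness $B_I$ of the flows in $I$ therefore satisfies
$$B_I=\sup X_I-\inf X_I\ \ge\ \sup|X_I|. \tag{1}$$
It follows that $B_I\le\sum_{f\in I}\ell_f$, and that $B\le\sum_kB_{I_k}$ for every partition $(I_k)$ of the flows.

## 3 Background and Related Works

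Queues fed by periodic streams with random phases are classically studied at one arbitrary instant; see for example [19]. The guarantee over all times is the one of [22]. Real-time scheduling has hardness results for periodic tasks with prescribed offsets [5, 8]. There, the offsets are part of the input, whereas our phases are random. We know of no earlier approximation guarantee or hardness result for $b^*$ with arbitrary periods.

The estimates of Section 4 adapt ideas from random Fourier series to the sawtooth $\psi$. The upper estimate is a Salem–Zygmund type argument [10]. The role of dissociated frequencies in lower estimates goes back to Rudin [21], Pisier [17] and Rodríguez-Piazza [20].

Our reduction follows the principle of lossy functions [16], with the knapsack form of LWE [2, 13]. Its hard instances are close to the hidden subset sums analyzed by Nguyen and Stern [14].

**Probabilistic tools.** Let $F$ be a function of independent variables, and suppose that changing the $f$-th variable changes $F$ by at most $w_f$. Put $v=\sum_fw_f^2$. Then, for $x\ge0$ and every $Z\ge0$ with $\mathbb EZ=1$,
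$$\operatorname{Var}F\le\frac v4,\qquad \mathbb P(F-\mathbb EF>x)\le e^{-2x^2/v},\qquad \mathbb E[ZF]-\mathbb EF\le\sqrt{\frac v2\log\mathbb EZ^2}. \tag{2}$$
These are the bounded-differences inequalities and the transportation lemma [7], the latter combined with $\mathbb E[Z\log Z]\le\log\mathbb EZ^2$.

By Ball's theorem [4], a sum of independent uniform variables on the intervals $[-\ell_f/2,\ell_f/2]$ has density at most $\sqrt2/\sigma$.

**Lattice problems.** An instance of $\mathrm{GapCVP}_\gamma$ consists of a basis of an integer lattice of rank $d$, a target and a radius $r$. The answer must be *near* if the target is within distance $r$ of the lattice, and *far* if the distance exceeds $\gamma(d)r$. Otherwise either answer is allowed. We use two results.

- For $\gamma(d)=2^d$, the problem is solvable in deterministic polynomial time, by LLL reduction and Babai's algorithm [3, 11].
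- For $\gamma(d)=\lceil c\sqrt d\rceil$, with $c$ a suitable constant, far instances have polynomial-size witnesses. These are checked in polynomial time, and none is accepted for a near instance (Aharonov and Regev [1]).

For a rational $\kappa\in(0,1)$, our hardness assumption is the following.

- **(LWE$_\kappa$)** Let $p=2^{\lceil m^\kappa\rceil}$. Draw $G\in\mathbb Z_p^{2m\times m}$, $s\in\mathbb Z_p^m$ and $u\in\mathbb Z_p^{2m}$ uniformly. Let $e$ have $2m$ independent entries, each a centered Gaussian of standard deviation $m$ rounded to the nearest integer. Every randomized polynomial-time algorithm distinguishes $(G,Gs+e)$ from $(G,u)$ with advantage $m^{-\omega(1)}$.

By [15, 18], an efficient distinguisher would give a polynomial-time quantum algorithm that approximates the length of the shortest vector of every $m$-dimensional lattice within $2^{O(m^\kappa)}$. To our knowledge, no such algorithm is known for any $\kappa<1$.

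## 4 Bounds from the Arithmetic of the Periods

We first compare $b^*$ with the mean burstiness.

**Lemma 1.** *We have $\sigma\le6b^*$ and $\mathbb EB\le4b^*$.*

*Proof.* By (1) and Ball's theorem,
$$\tfrac12\le\mathbb P(B\le b^*)\le\mathbb P(|X(0)|\le b^*)\le2\sqrt2\,b^*/\sigma,$$
which gives the first claim.

Changing $U_f$ changes the number of packets of flow $f$ in any interval by at most one, so it changes $B$ by at most $\ell_f$. By (2), $\operatorname{Var}B\le\sigma^2/4$. Cantelli's inequality then gives $b^*\ge\mathbb EB-\sigma/2$, hence $\mathbb EB\le4b^*$. ∎

We use two opposite properties of a set of flows.

- For positive integers $d$ and $R$, a set $I$ is **$(d,R)$-spanned** if there is $a\in\mathbb R^d$ such that every $f\in I$ satisfies $\nu_f=\langle x_f,a\rangle$ for some $x_f\in\mathbb Z^d$ with $\|x_f\|_1\le R$.
- A set $D$ is **dissociated** if $\sum_{f\in D}k_f\nu_f\ne0$ for every nonzero $k\in\{-1,0,1\}^D$.

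**Proposition 1 (Upper bound).** *If $I$ is $(d,R)$-spanned and $0<\eta<1$, then $\mathbb P\big(B_I>\sigma(I)\beta(d,R,\eta)\big)\le\eta$, where*
$$\beta(d,R,\eta)=2+\sqrt{2d\log(nR)+2\log(2/\eta)}.$$

*Proof.* We may assume that $I$ is not empty. Cut $[0,1)^d$ into $(nR)^d$ cubes of side $1/(nR)$. For the cube with center $y$, let
$$Y_y^\pm=\sum_{f\in I}\ell_f\,\psi\Big(\langle x_f,y\rangle\pm\frac1{2n}-U_f\Big).$$
If $ta$ modulo 1 lies in this cube, then $\nu_ft$ is within $1/(2n)$ of $\langle x_f,y\rangle$ modulo 1, for all $f\in I$. The function $z\mapsto\psi(z)+z$ is non-decreasing, and $\frac1n\sum_{f\in I}\ell_f\le\sigma(I)$. Hence
$$Y_y^--\sigma(I)\le X_I(t)\le Y_y^++\sigma(I).$$
Each $Y_y^\pm$ is a sum of independent centered variables with ranges $\ell_f$. By (2), except with probability $2(nR)^de^{-2x^2/\sigma(I)^2}$, we have $Y_y^+\le x$ and $Y_y^-\ge-x$ for all cubes. In that case $B_I\le2x+2\sigma(I)$. Choosing $x$ so that the exceptional probability is $\eta$ gives the result. ∎

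**Proposition 2 (Lower bound).** *Let $(D_j)$ be finitely many dissociated sets, each of $q$ flows. Let $c_j\ge0$ satisfy $\sum_{j:f\in D_j}c_j\le\ell_f^2$ for every flow $f$, and put $C=\sum_jc_j$. Then $b^*\ge q\sqrt C/160$.*

*Proof.* Assume $C>0$. Let $w_f=(\sum_{j:f\in D_j}c_j)^{1/2}$, so that $\sum_fw_f^2=qC$. Write $X^w$ and $B^w$ for $X$ and $B$ with sizes $w_f$ in place of $\ell_f$.

**Step 1: Reducing the sizes.** By (1), $\mathbb EB$ is convex in each $\ell_f\ge0$. By Jensen's inequality applied to $U_f$, it is smallest at $\ell_f=0$. It is therefore non-decreasing in $\ell_f$, and $\mathbb EB\ge\mathbb EB^w$.

**Step 2: Planting a burst.** Let $S$ be uniform over a common period of the flows. Put $\lambda=1/\pi$ and $\lambda_f=\lambda w_f/\sqrt C\le1$. Consider a second law of the phases: given $S$, the $U_f$ are independent with densities $1+\lambda_f\sin2\pi(\nu_fS-u)$. Its density with respect to the uniform law is
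$$Z(u)=\mathbb E_S\prod_f\big(1+\lambda_f\sin2\pi(\nu_fS-u_f)\big).$$
We have $B^w\ge X^w(S)$ and $\int_0^1\psi(y)\sin(2\pi y)\,dy=1/(2\pi)$. Therefore
$$\mathbb E[ZB^w]\ge\sum_f\frac{w_f\lambda_f}{2\pi}=\frac{\lambda q\sqrt C}{2\pi}. \tag{3}$$

**Step 3: Comparing the two laws.** Expand $Z^2$ with two independent copies of $S$, and integrate over the phases. The difference of the two copies is uniform modulo the common period. Using $1+x\le e^x$ and then convexity,
$$\mathbb EZ^2=\mathbb E_S\prod_f\Big(1+\frac{\lambda_f^2}2\cos2\pi\nu_fS\Big)\le\sum_j\frac{c_j}C\,\mathbb E_S\exp\Big(\frac{\lambda^2}2\sum_{f\in D_j}\cos2\pi\nu_fS\Big).$$
For $|z|\le1$ we have $e^{xz}\le\cosh x+z\sinh x$. Since $D_j$ is dissociated, the product of $\cos2\pi\nu_fS$ over any nonempty subset of $D_j$ has mean zero. Thus
$$\mathbb EZ^2\le\cosh(\lambda^2/2)^q\le e^{q\lambda^4/8}.$$
Apply the last inequality of (2) to $B^w$, with $v=qC$. Together with (3), it gives
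$$\mathbb EB^w\ge q\sqrt C\Big(\frac\lambda{2\pi}-\frac{\lambda^2}4\Big)=\frac{q\sqrt C}{4\pi^2}\ge\frac{q\sqrt C}{40}.$$
Step 1 and Lemma 1 complete the proof. ∎

**Corollary 1 (Ratio of the existing bounds).** *The deterministic bound has ratio at most $6\sqrt n$. The convolution bound [22, Theorem 3] has ratio $\Omega(\sqrt{n/\log n})$, even if it is given the exact distribution of each homogeneous group.*

*Proof.* By Lemma 1, $\sum_f\ell_f\le\sqrt n\,\sigma\le6\sqrt n\,b^*$.

Now take $\ell_f=1$ and $\tau_f=1/f$. Every homogeneous group is a single flow, with burstiness 1, so the convolution bound is at least $n$. The flows are $(1,n)$-spanned, so Proposition 1 gives $b^*=O(\sqrt{n\log n})$. ∎

## 5 Polynomial-Time Bounds

Our algorithm tries to build large dissociated sets. A success contributes to the lower bound of Proposition 2. A failure shows that the remaining flows satisfy the hypothesis of Proposition 1.

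The procedure $\mathrm{Scan}(I,q)$ starts with $D=\emptyset$ and goes through the flows $f\in I$. It adds $f$ to $D$ if $D$ is empty, or if a test applied to $(D,f)$ answers *far*. It returns $D$ as soon as $|D|=q$, and fails if $I$ is exhausted first. We use one of two tests.

**Lattice test.** Let $\gamma$ be non-decreasing, with positive integer values, and put $R=q^2\gamma(q)$. Rescale time so that all frequencies are integers; their encodings remain of polynomial length. With $D=\{f_1,\dots,f_d\}$, solve $\mathrm{GapCVP}_\gamma$ for
$$\text{basis }(\mathbf e_i,R\nu_{f_i})\in\mathbb Z^{d+1}\ \ (i\in\mathbb N_d),\qquad\text{target }(\mathbf 0,R\nu_f),\qquad\text{radius }d,$$
where $\mathbf e_i$ is the $i$-th unit vector of $\mathbb Z^d$.

**Divisibility test**, for model (Z). Answer *near* if $\tau_f$ divides the least common multiple of the periods in $D$, and *far* otherwise.

**Lemma 2.** *With either test, a set returned by $\mathrm{Scan}(I,q)$ is dissociated. If the scan fails, then $I$ is $(d_q,R_q)$-spanned, where $(d_q,R_q)=(q,q^2\gamma(q))$ for the lattice test and $(d_q,R_q)=(1,2^{Lq})$ for the divisibility test.*

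*Proof.* Suppose that $\nu_f$ is a $\{-1,0,1\}$-combination of the frequencies in $D$. Then the target is within $\sqrt d$ of the lattice. In model (Z), $1/\tau_f$ is also a multiple of $1/H$, where $H$ is the least common multiple of the periods in $D$. So both tests answer *near*, and $f$ is not added. By induction, $D$ remains dissociated.

If the lattice test answers *near*, some $x\in\mathbb Z^d$ satisfies
$$\|x\|_2^2+R^2\Big(\sum_ix_i\nu_{f_i}-\nu_f\Big)^2\le(\gamma(d)d)^2<R^2.$$
The bracket is an integer, so it vanishes. Moreover $\|x\|_1\le\gamma(d)d^{3/2}\le R$. After a failure, the frequencies of the final set $D$ therefore span $I$ as claimed.

After a failure with the divisibility test, every period in $I$ divides the final $H\le2^{Lq}$, and $\nu_f=(H/\tau_f)(1/H)$. ∎

**Algorithm 1.** *Inputs:* the flows, a test, and a number of levels $J\ge1$.

1. For $k=0,\dots,J$:
   - Set $C_k=0$, and give each flow a credit $z_f=\ell_f^2$.
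   - While $\mathrm{Scan}(\{f:z_f>0\},2^k)$ returns a set $D$: let $c=\min_{f\in D}z_f$, add $c$ to $C_k$, and subtract $c$ from $z_f$ for all $f\in D$.
   - Set $S_k=\{f:z_f>0\}$ and $I_k=S_k\setminus\bigcup_{i<k}S_i$.
2. Let $I_*$ be the set of flows that belong to no $S_k$.
3. Return
$$\hat b=\sum_{k=1}^J\sigma(I_k)\,\beta(d_{2^k},R_{2^k},2^{-k}\varepsilon)+\sum_{f\in I_*}\ell_f,\qquad\Lambda=\max_{0\le k\le J}2^k\sqrt{C_k}.$$

Each pass of the while loop exhausts a credit, so a level uses $O(n^2)$ tests. To obtain a rational output, we round $\hat b$ upward by a factor at most two.

**Proposition 3.** *Let $h_k=d_{2^k}\log(nR_{2^k})$. Then $\Lambda/160\le b^*\le\hat b$, and*
$$\hat b=O(\Lambda)\cdot\Big(1+\sqrt{n2^{-J}}+\sum_{k=1}^J\sqrt{h_k2^{-k}}\Big). \tag{4}$$

*Proof.* The sets and weights found at level $k$ satisfy the hypothesis of Proposition 2 with $q=2^k$. Hence $\Lambda\le160b^*$.

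A scan with $q=1$ succeeds on every nonempty set, so $S_0=\emptyset$ and $I_1,\dots,I_J,I_*$ partition the flows. The scan failed on $S_k\supseteq I_k$, so Lemma 2 and Proposition 1 apply to $I_k$. The violation probabilities $2^{-k}\varepsilon$ sum to less than $\varepsilon$. Thus $\hat b$ is valid.

Level $k$ removes a total credit of $2^kC_k$, and every flow outside $S_k$ has lost all of its credit. Therefore
$$\sigma(\mathbb N_n\setminus S_k)\le\sqrt{2^kC_k}\le\Lambda2^{-k/2}.$$
This gives $\sigma(I_k)\le\Lambda2^{-(k-1)/2}$ and $\sum_{f\in I_*}\ell_f\le\sqrt n\,\Lambda2^{-J/2}$. Finally,
$$\beta(d_{2^k},R_{2^k},2^{-k}\varepsilon)=O(\sqrt{h_k}+\sqrt k),$$
and $\sum_k\sqrt{k2^{-k}}$ converges. This proves (4). ∎

**Theorem 1 (Arbitrary rational periods).** *In model (Q), there is a deterministic polynomial-time algorithm with ratio $O(n^{1/4})$.*

*More generally, let $\kappa\in(0,1]$ be rational. If $\mathrm{GapCVP}_\gamma$ with $\gamma(d)=2^{\lceil d^\kappa\rceil}$ is solvable in deterministic polynomial time, then the ratio $O(n^{\kappa/(2+2\kappa)})$ is achievable.*

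*Proof.* Run Algorithm 1 with the lattice test and $J=\lceil\log_2(n)/(1+\kappa)\rceil$. Since $2^J\le2n$, all lattice instances have polynomial size. Here $h_k2^{-k}=O(2^{\kappa k}+\log n)$. By Proposition 3, the ratio is
$$O\big(\sqrt{n2^{-J}}+2^{\kappa J/2}+J\sqrt{\log n}\big)=O\big(n^{\kappa/(2+2\kappa)}\big).$$
Babai's algorithm provides the case $\kappa=1$. ∎

**Theorem 2 (Integer periods of $L$ bits).** *In model (Z), there is a deterministic polynomial-time algorithm with ratio $O(\sqrt L\log n)$.*

*Proof.* Use the divisibility test and $J=\lceil\log_2n\rceil$. Then $h_k2^{-k}\le L+2^{-k}\log n$, and Proposition 3 applies. ∎

The gain over the convolution bound can be large even with short periods. Take unit packets, and take as periods the $n=2^j$ divisors of the product of the first $j$ primes. Then $L=O(\log n\log\log n)$, and the flows are $(1,2^L)$-spanned. By Proposition 1, the algorithm of Theorem 2 returns $\sqrt n\,(\log n)^{O(1)}$. The convolution bound returns $n$.

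## 6 Limits of Polynomial-Time Bounds

We construct two families of instances that cannot be told apart efficiently. In the first, all flows eventually emit almost together, whatever their phases. In the second, the frequencies are small integer combinations of few numbers, which keeps $b^*$ low. A valid method must return almost $n$ on the first family, and hence on the second.

The first family relies on a quantitative form of Kronecker's theorem, proved by the method of Bohr and Jessen [6].

**Lemma 3.** *Let all packet sizes be 1, and let the frequencies be integers in $[N,2N)$. Put $K=8n^3$. Suppose that $\sum_fk_f\nu_f\ne0$ for every nonzero $k\in\mathbb Z^n$ with $\|k\|_\infty\le K$. Then $B\ge n-1/2$ for all phases.*

*Proof.* Let $F(y)=\sum_{|k|<K}(1-|k|/K)e^{2\pi iky}\ge0$ be the Fejér kernel. Put $y_f(t)=\nu_ft-U_f$ and $Z(t)=\prod_fF(y_f(t))$. Expanding the product and using the hypothesis gives, for every $f$,
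$$\int_1^2Z(t)\,dt=1,\qquad\int_1^2Z(t)\cos(2\pi y_f(t))\,dt=1-\frac1K.$$
Hence some $t\in[1,2]$ satisfies $\sum_f(1-\cos2\pi y_f(t))\le n/K$.

Since $1-\cos2\pi y\ge8\operatorname{dist}(y,\mathbb Z)^2$, each $y_f(t)$ is within $1/(8n)$ of an integer. Every flow therefore sends a packet within $1/(8nN)$ of time $t$. So $n$ packets arrive in a closed interval of length $1/(4nN)$. As $r^{\rm tot}<2nN$, we get $B\ge n-1/2$. ∎

**Theorem 3 (Hard instances).** *Assume (LWE$_\kappa$), and let $\theta=\kappa/(2+2\kappa)$. There are efficiently samplable distributions $\mathcal D_m$ on instances of model (Q), with $n=n(m)\to\infty$ flows, unit packets, and periods of $O(n\log n)$ bits that lie within a factor two of each other, such that:*

1. *With probability $1-o(1)$, the instance satisfies $b^*=O(n^{1-\theta}\log n)$.*
2. *If a polynomial-time algorithm returns a valid bound with probability at least $\xi$ on every instance, then on $\mathcal D_m$ it returns at least $n-1/2$ with probability at least $\xi-o(1)$.*

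*Proof.* **Step 1: From vectors to flows.** Let
$$p=2^{\lceil m^\kappa\rceil},\qquad N=p^m,\qquad n=\Big\lfloor\frac{\log N}{7\log m}\Big\rfloor.$$
For large $m$, we have $n\le m^2$, $N\ge m^{7n}$ and $m^{1+\kappa}=\Theta(n\log n)$.

Let $G\in\mathbb Z_p^{2m\times m}$ have square blocks $G'$ (top) and $G''$ (bottom), with $G'$ invertible. Put $M=G''(G')^{-1}$, with entries taken in $\{0,\dots,p-1\}$. Given vectors $u_f=(u_f',u_f'')\in\mathbb Z_p^{2m}$ for $f\in\mathbb N_n$, define
$$y_f=(u_f''-Mu_f')\bmod p,\qquad\nu_f=N+\langle g,y_f\rangle,\qquad g=(1,p,\dots,p^{m-1}). \tag{5}$$
Set $\tau_f=1/\nu_f$ and $\ell_f=1$. The frequencies are integers in $[N,2N)$.

Draw $G$ uniformly, conditionally on $G'$ being invertible. The distribution $\mathcal U_m$ uses independent uniform vectors $u_f$. The distribution $\mathcal D_m$ uses $u_f=Gs_f+e_f$, with independent pairs $(s_f,e_f)$ drawn as in (LWE$_\kappa$).

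**Step 2: Burstiness under $\mathcal U_m$.** The frequencies are independent and uniform on the integers of $[N,2N)$. A fixed nonzero integer vector is a relation between them with probability at most $1/N$. The hypothesis of Lemma 3 therefore fails with probability at most
$$(17n^3)^n/N\le(17/m)^n=o(1).$$
Hence $b^*\ge n-1/2$ with probability $1-o(1)$.

**Step 3: Burstiness under $\mathcal D_m$.** With probability $1-o(1)$, all entries of all vectors $e_f=(e_f',e_f'')$ are at most $m^2$ in absolute value. The secret $s_f$ cancels in (5). Over the integers, we can thus write
$$y_f=e_f''-Me_f'+pz_f,\qquad z_f\in\mathbb Z^m,\quad\|z_f\|_\infty\le1+m^2+m^3\le3m^3.$$
Consequently,
$$\nu_f=N+\langle e_f'',g\rangle-\langle e_f',M^{\mathsf T}g\rangle+\langle z_f,pg\rangle.$$
The number $N$ and the vectors $g$, $M^{\mathsf T}g$ and $pg$ do not depend on $f$. The flows are therefore $(3m+1,6m^4)$-spanned. By Proposition 1,
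$$b^*=O\big(\sqrt{nm\log m}\big)=O\big(n^{1-\theta}\log n\big).$$
This proves item 1.

**Step 4: Indistinguishability.** Suppose that a polynomial-time test distinguishes $\mathcal D_m$ from $\mathcal U_m$ with advantage $\Delta$. Given an LWE challenge $(G,u)$, reject if $G'$ is not invertible. Otherwise, pick $j\in\mathbb N_n$ uniformly, and set $u_j=u$. For $f<j$, generate $u_f=Gs_f+e_f$. For $f>j$, draw $u_f$ uniformly. Apply (5) and run the test.

The differences between consecutive values of $j$ telescope. So, conditionally on $G'$ being invertible, the advantage is $\Delta/n$. Since $p$ is a power of two, $G'$ is invertible with probability $\prod_{i=1}^m(1-2^{-i})>1/4$. The overall advantage is at least $\Delta/(4n)$, and (LWE$_\kappa$) forces $\Delta=o(1)$.

Now consider the test that runs the algorithm of item 2 and accepts if its output is at least $n-1/2$. By Step 2, it accepts $\mathcal U_m$ with probability at least $\xi-o(1)$. The same therefore holds for $\mathcal D_m$. ∎

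**Corollary 2 (Optimality of the exponent).** *Under (LWE$_\kappa$), no polynomial-time algorithm for model (Q) has ratio $o(n^{\kappa/(2+2\kappa)}/\log n)$, even if it is randomized and need only succeed with probability $2/3$. If (LWE$_\kappa$) holds for all rational $\kappa\in(0,1)$, then no such algorithm has ratio $O(n^{1/4-\delta})$, for any $\delta>0$.*

*Proof.* Let $b$ be the output of an algorithm with ratio $\alpha(n)$ on $\mathcal D_m$. The three events
$$b\le\alpha(n)b^*,\qquad b\ge n-\tfrac12,\qquad b^*=O(n^{1-\theta}\log n)$$
have probabilities at least $2/3$, $2/3-o(1)$ and $1-o(1)$. They intersect for large $m$, so $\alpha(n)=\Omega(n^\theta/\log n)$ along $n=n(m)$. Finally, $\theta\to1/4$ as $\kappa\to1$. ∎

**Remarks.**

1. The exponent $\kappa/(2+2\kappa)$ is the same in Theorem 1 and Corollary 2. Solving GapCVP within $2^{\lceil d^\kappa\rceil}$ achieves it, and any smaller exponent refutes (LWE$_\kappa$).
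2. The lower bound extends to buffer dimensioning at any fixed load $\rho\in(0,1]$. At a link of rate $r^{\rm tot}/\rho$, the largest backlog is at most $B$. In the situation of Lemma 3, it is at least $n-1/(2\rho)$. Theorem 3 thus holds for backlog bounds, with this value in place of $n-1/2$.
3. One may assume instead that random subset sums of $m$ uniform numbers modulo $N$ are pseudorandom, given these numbers [9]. Take $\nu_f$ to be $N$ plus such a sum reduced modulo $N$, with an independent subset for each flow. These flows are $(m+1,2m)$-spanned, and the same hybrid argument applies.

The last result explains why we use a lattice assumption rather than $\mathrm P\ne\mathrm{NP}$.

**Theorem 4 (Short certificates).** *There is $\alpha(n)=O(\log^{3/2}n)$ such that the following promise problem is in $\mathrm{NP}\cap\mathrm{coNP}$: given an instance of model (Q) and a rational $b$, distinguish $b^*\le b$ from $b^*>\alpha(n)b$. Hence this problem is not NP-hard under many-one reductions, with this gap or a larger one, unless $\mathrm{NP}=\mathrm{coNP}$.*

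*Proof.* Consider Algorithm 1 with $J=\lceil\log_2n\rceil$ and the Aharonov–Regev factor $\gamma(d)=\lceil c\sqrt d\rceil$. Let the lattice test answer *far* exactly when the distance exceeds $\gamma(d)d$. This run need not be efficient. Here $h_k2^{-k}=O(\log n)$. By (4), the rounded output satisfies $\hat b\le\alpha(n)\Lambda/160$ for a suitable integer $\alpha(n)=O(\log^{3/2}n)$.

The run provides two certificates that can be checked in polynomial time.

- The partition, the spanning frequencies and the integer coefficients certify $b^*\le\hat b$, by Proposition 1.
- The sets $D$ and their weights, with a witness for each *far* answer, certify $b^*\ge\Lambda/160$, by Lemma 2 and Proposition 2.

If $b^*\le b$, the first certificate proves $b^*\le\alpha(n)b$, which excludes the other case. If $b^*>\alpha(n)b$, then $\Lambda/160\ge\hat b/\alpha(n)>b$, so the second certificate proves $b^*>b$. ∎

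## 7 Conclusion

For flows with different rational periods, the worst-case ratio of quasi-deterministic bounds can be lowered from nearly $\sqrt n$ to $O(n^{1/4})$ in polynomial time. Under LWE with modulus $2^{\lceil m^\kappa\rceil}$ for every $\kappa<1$, the exponent cannot be lowered further. For unit packets, this places a threshold at $n^{3/4}$. When $b^*=o(n^{3/4})$, Algorithm 1 returns $o(n)$. Under the same assumption, there are instances with $b^*\le n^{3/4+\delta}$ on which no valid efficient method saves a single packet.

The lower bound uses finely specified periods and an unlimited time horizon. For short integer periods, Theorem 2 gives a polylogarithmic ratio. We did not optimize the constants, so in practice one would keep the smaller of $\hat b$ and the bounds of [22]. We leave open whether a constant ratio is achievable for short integer periods.
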